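# The exact worst-case price of execution delay in stochastic impulse control with random observations: application to sediment replenishment

Claude

*Autonomous unpublished manuscript*

Short title: The worst-case price of execution delay

**Abstract**

Replenishment of a degrading storage is often decided at random inspections and executed later. We determine by what factor removing this delay can reduce the optimal cost in the model of Yoshioka and Yaegashi. In this model a finite Markov chain drives the storage, observations arrive at rate $\lambda$, and at most one order is pending. We allow i.i.d. delays $\omega$ with any law of finite positive mean. For each ratio $\gamma$ of proportional to fixed cost, we find the exact worst-case factor over all chains, degradation speeds, initial states, cost scales and discount rates. It is finite if and only if $M=\mathbb E e^{\lambda\omega}$ is finite, and it is then asymptotic to $\lambda\mathbb E[\omega]\gamma/\ln\gamma$ as $\gamma\to\infty$. For the long-run (vanishing-discount) cost the exact factor is $M$, and two regimes suffice to approach it. With one regime and constant speed, the long-run factor is $M/(1+\lambda\mathbb E\omega)$. For exponential delays of rate $\mu$, all three factors have closed forms and are finite precisely when $\mu>\lambda$.

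## 1. Introduction

We study how much a river manager can gain by executing replenishment decisions without delay. We first recall the related models and then describe our results.

Control problems in which actions are allowed only at Poisson times were studied by Wang [2]; see Lange and Ralph [3] for a recent general theory of the stopping problem. This framework has been applied to sediment replenishment below a dam, with discounted [4] and long-run [5] costs. Impulse control with execution delay has its own dynamic programming and existence theory [6–8], recently extended to random delays with a controlled mean [9].

Yoshioka and Yaegashi [1] combined the two features. Their observations have rate $\lambda$, and their delay is exponential with a rate $\mu$ assumed larger than $\lambda$. They solved a single-regime case under a solvability condition and examined the impact of the delay numerically for one river. Their computations suggested a critical value of $\mu$ below which the controlled system is sensitive to the delay. They left open the mathematical analysis of delay dependence and the treatment of other delay laws.

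The closest other work on the cost of delay known to us is that of Bayraktar and Egami [10], who compute threshold policies for delayed diffusion problems, and Song [11], who orders inventory costs under different lead-time laws. We know of no earlier bound on the relative cost of delay in the model of [1] that is uniform in the river.

Our objective is to find the best such bound. We prove a lower bound on the delay-free cost in terms of the delayed cost, and we construct rivers showing that it cannot be improved. For the discounted cost, the constant is given by a truncated geometric sum of delays (**Propositions 1 and 2**). For the long-run cost, it is $\mathbb E e^{\lambda\omega}$ (**Proposition 3**), and we also find the smaller long-run constant of the single-regime model (**Proposition 4**). In particular, the assumption $\mu>\lambda$ of [1] is exactly the condition under which the delay has a uniformly bounded relative cost.

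Two ideas are borrowed. One is the equivalence between Poisson stopping and stopping with a bounded intensity; see Liang [12]. The other is to pair a randomized waiting time with an input distribution that equalizes all strategies, as in the analysis of ski rental [13].

Section 2 states the model and Section 3 the results. Section 4 evaluates them for exponential delays, and Section 5 concludes. The proofs are in the **Appendices**.

## 2. Mathematical model

### 2.1 Dynamics without interventions

A *river* consists of a finite irreducible continuous-time Markov chain $\alpha$ and a bounded Borel speed $S(i,x)\ge0$, $x\in[0,1]$, with $S(i,0)=0$. As in [1], we assume that

$$\mathrm dX_t=-S(\alpha_{t-},X_t)\,\mathrm dt$$

has a unique continuous pathwise solution in $[0,1]$ for each initial state. Then $Z=(\alpha,X)$ is Markov, and $X_t$ is non-increasing in $t$. By uniqueness, $X_t$ is non-decreasing in $X_0$. We write $\chi$ for an indicator. A river has *constant speeds* if $S(i,x)=S_i\chi_{\{x>0\}}$, which is the form used in the application of [1].

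### 2.2 Dynamics with interventions

The decision-maker observes the state after an $\mathrm{Exp}(\lambda)$ waiting time and may then place an order. If no order is placed, a new waiting time starts. If one is placed, the storage is reset to $1$ after a delay, and the next waiting time starts at that execution. Decisions may depend on everything observed so far.

The chain, the waiting times and the delays are mutually independent. The delays are copies of a variable $\omega\ge0$ with law $G$. Throughout the paper,

$$0<m:=\mathbb E\omega<\infty,\qquad M:=\mathbb E e^{\lambda\omega}\in(1,\infty],\qquad M(L):=\mathbb E e^{\lambda\min\{\omega,L\}} .$$

Note that $M(L)\uparrow M$ as $L\to\infty$.

### 2.3 Performance index and value functions

Depletion costs $1$ per unit time. An execution at storage level $x$ costs $d+c(1-x)$, where $d>0$ and $c\ge0$. Costs are discounted at rate $\delta>0$. Set $\gamma=c/d$.

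Let $\Phi(i,x)$ be the minimal expected cost from the initial state $(i,x)$. Let $V(i,x)$ be the minimal expected cost of the same problem with zero delay. Both lie in $[0,1/\delta]$.

We charge $d$ at every execution, as in equation (13) of [1]. Equation (10) of [1] waives $d$ when the amount is zero, and our propositions hold under that convention too. Indeed, waiving leaves $V$ unchanged and cannot increase $\Phi$, while every execution counted in our examples has a positive amount.

### 2.4 The optimality equation

From now on, $Z=(\alpha,X)$ denotes the uncontrolled process and $\mathcal R_q$ its resolvent. Put $f(i,x)=\chi_{\{x=0\}}$ and

$$\hat\Phi(z)=\mathbb E^z\Big[\int_0^\omega e^{-\delta s}f(Z_s)\,\mathrm ds+e^{-\delta\omega}\{d+c(1-X_\omega)+\Phi(\alpha_\omega,1)\}\Big].$$

The states at the observation times form a decision process with two actions, bounded costs, and a discounted transition kernel of mass at most $\lambda/(\lambda+\delta)$. For such a process, the value is the bounded Borel solution of the Bellman equation, and choosing a minimizing action is optimal [14, Chapter 4]. Hence

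$$\Phi=\mathcal R_{\delta+\lambda}\big(f+\lambda\min\{\Phi,\hat\Phi\}\big),\tag{1}$$

and it is optimal to order exactly when $\Phi>\hat\Phi$. This is the integral form of the Hamilton–Jacobi–Bellman equation of [1]. The same statements hold for $V$ with $\omega=0$.

## 3. Mathematical analysis

### 3.1 The discounted cost

Put $p=1/(1+\gamma)$. Let $N$ be independent of the delays, with $\mathbb P(N=n)=p(1-p)^n$ for $n\ge0$, and let $\pi$ be the law of $\omega_1+\dots+\omega_N$. With $\delta_0$ denoting the unit mass at $0$,

$$(1+\gamma)\pi-\gamma\,\pi*G=\delta_0 .\tag{2}$$

Suppose $M<\infty$. Choose $t_*\ge0$ and a measure $\pi_*\le\pi$ that agrees with $\pi$ on $[0,t_*)$, vanishes on $(t_*,\infty)$, and satisfies

$$\int e^{\lambda u}\,\pi_*(\mathrm du)=\frac1M .\tag{3}$$

This is possible, splitting an atom at $t_*$ if necessary, because $\int e^{\lambda u}\pi(\mathrm du)\ge1>1/M$. The measure $\pi_*$ is unique. Define

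$$R=\frac1{\pi_*([0,\infty))},\tag{4}$$

and put $R=\infty$ if $M=\infty$. Our main result is the following.

***Proposition 1***

*Fix $\lambda$, $G$ and $\gamma\ge0$. Then $R$ is the smallest constant such that*

$$\Phi(i,x)\le R\,V(i,x)$$

*for all rivers, all initial states, all $\delta>0$, and all costs with $c/d=\gamma$. In particular, no finite constant exists if $M=\infty$. The constant is the same if only rivers with constant speeds are allowed.*

The formula balances two risks. The storage may run out during the delay. Alternatively, a harmless flood during the delay may turn a cheap top-up into an almost complete refill. Postponing the order by a random time reduces the second risk and increases the first. The best postponement has law $R\pi_*$. It is measured on a clock that runs only while the delay-free manager would be willing to order.

***Proposition 2***

*Assume $M<\infty$. Then $R\ge M$, with equality if and only if $\gamma\,\mathbb P(\omega>0)\le M-1$. For fixed $\lambda$ and $G$,*

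$$R\sim\lambda m\,\frac{\gamma}{\ln\gamma}\qquad(\gamma\to\infty).$$

### 3.2 The long-run cost

The dependence on $\gamma$ disappears if an additive term is allowed. We define the long-run costs by vanishing discount:

$$u_G=\limsup_{\delta\to0}\delta\Phi(i,x),\qquad u_0=\limsup_{\delta\to0}\delta V(i,x).$$

***Proposition 3***

*If $M<\infty$, then for every river and all $c\ge0$ and $d,\delta>0$,*

$$\Phi+c\le M(V+c),\qquad\text{and hence}\qquad u_G\le Mu_0 .$$

*Conversely, let $M\le\infty$, $\gamma\ge0$ and $A<M$. There are a two-regime river with constant positive speeds and costs with $c/d=\gamma$ such that $u_G>Au_0$.*

### 3.3 The single-regime case

When $M<\infty$, the second regime is necessary among rivers with constant speeds.

***Proposition 4***

*Fix $\gamma\ge0$. Over single-regime rivers with constant positive speed, started at $x=1$, and costs with $c/d=\gamma$, the smallest constant $A$ such that $u_G\le Au_0$ is*

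$$\frac{M}{1+\lambda m}.$$

## 4. Application

### 4.1 Exponential delays

Let $\omega\sim\mathrm{Exp}(\mu)$ and $r=\lambda/\mu$. If $r\ge1$, then $M=\infty$ and all the constants above are infinite.

If $r<1$, the long-run constants are $1/(1-r)$ for general rivers and $1/(1-r^2)$ for one regime. Thus the worst-case long-run effect of a short delay is of first order in $r$, although it is only of second order in the solvable case of [1].

The discounted constant is given by

$$\frac1R=\begin{cases}1-r&(p\ge1-r),\\[2mm] 1-(1-p)\left[\dfrac{p(1-p)}{r(1-r)}\right]^{p/(r-p)}&(p<1-r),\end{cases}\tag{5}$$

where the second line is extended to $p=r$ by continuity. To see this, note that $\pi=p\,\delta_0+(1-p)\mathrm{Exp}(p\mu)$. For $p<1-r$ and $p\ne r$, condition (3) reduces to $e^{\mu(r-p)t_*}=r(1-r)/\{p(1-p)\}$, and (4) gives $1/R=1-(1-p)e^{-p\mu t_*}$.

### 4.2 Impacts of the execution delay

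The case study in [1] uses $\lambda=1/7$ (1/day), $c=0.1$ and $d=0.05$, so $\gamma=2$. **Table 1** evaluates our constants for the three delay intensities compared there.

**Table 1.** Worst-case ratios of delayed to delay-free cost for $\lambda=1/7$ and $\gamma=2$, rounded to three decimals.

| $\mu$ (1/day) | 4 | 1 | 0.25 | $\le1/7$ |
|---|---|---|---|---|
| Discounted | 1.090 | 1.307 | 2.392 | $\infty$ |
| Long-run | 1.037 | 1.167 | 2.333 | $\infty$ |
| Long-run, one regime | 1.001 | 1.021 | 1.485 | $\infty$ |

With the nominal one-day mean delay, instant execution saves less than 24% of the discounted cost and at most one seventh of the long-run cost. These guarantees need no identification of the flow regimes or transport rates.

## 5. Conclusions

We found the exact worst-case relative cost of execution delay in the replenishment model of [1], for every delay law with finite positive mean. Its finiteness is decided by the exponential moment of the delay at the observation rate. A log-normal delay therefore has an unbounded price, however small its mean.

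The constants are worst-case values. The rivers that approach $R$ use many regimes, small costs and a small discount rate, and the ratio for a given river can be smaller. Our critical value $\mu=\lambda$ concerns the optimal cost. We have not determined the delay dependence of the optimal thresholds or of the boundary probabilities computed in [1].

## Appendices

**Appendix A: Technical proofs**

A *schedule* is a process

$$F(t)=1-\exp\Big(-\int_0^ta_s\,\mathrm ds\Big),$$

where $a$ takes values in $[0,\lambda]$ and is progressively measurable for the filtration of $\alpha$. It represents the distribution function of the first order time, given the river path. The corresponding function for the execution time is $Q=F*G$, that is, $Q(t)=\int F(t-u)\,G(\mathrm du)$. All distribution functions vanish at negative times. Both $F$ and $Q$ are adapted and $\lambda$-Lipschitz, and they vanish at $0$.

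The cost up to and including the first execution is

$$C(Q)=\int_0^\infty e^{-\delta t}f(Z_t)(1-Q(t))\,\mathrm dt+\int_0^\infty e^{-\delta t}\{d+c(1-X_t)\}\,\mathrm dQ(t).$$

***Lemma A1***

*With $Q=F*G$,*

$$\Phi(z)=\min_F\ \mathbb E^z\Big[C(Q)+\int_0^\infty e^{-\delta t}\Phi(\alpha_t,1)\,\mathrm dQ(t)\Big].\tag{6}$$

*The minimum over schedules is attained at $a_t=\lambda\chi_{\{g(Z_t)>0\}}$, where $g=\Phi-\hat\Phi$. The same holds for $V$ with $Q=F$.*

**(Proof of Lemma A1)**

Equation (1) reads $\Phi=\mathcal R_{\delta+\lambda}(f-\lambda g^++\lambda\Phi)$. Since $\lambda\mathcal R_{\delta+\lambda}$ is a contraction, the resolvent identity gives $\Phi=\mathcal R_\delta(f-\lambda g^+)$. The Markov property and Fubini's theorem then yield

$$\mathbb E^z\int_0^\infty e^{-\delta t}\Phi(Z_t)\,\mathrm dF(t)=\mathbb E^z\int_0^\infty e^{-\delta t}(f-\lambda g^+)(Z_t)F(t)\,\mathrm dt .$$

By the same two tools and $1-Q=(1-F)+(F-Q)$, the expectation in (6) equals

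$$\mathbb E^z\Big[\int_0^\infty e^{-\delta t}f(Z_t)(1-F(t))\,\mathrm dt+\int_0^\infty e^{-\delta t}\hat\Phi(Z_t)\,\mathrm dF(t)\Big].$$

Substituting $\hat\Phi=\Phi-g$ and $\mathrm dF=a(1-F)\,\mathrm dt$ turns this into

$$\Phi(z)+\mathbb E^z\int_0^\infty e^{-\delta t}(1-F(t))\{\lambda g^+(Z_t)-a_tg(Z_t)\}\,\mathrm dt .$$

The integrand is non-negative, and it vanishes for the stated $a$. □

The next lemma reduces the comparison of value functions to a pathwise inequality for one cycle.

***Lemma A2***

*Let $A,B\ge0$ be finite. Suppose that for each initial state and each schedule $H$ there is a schedule $F\le H$ such that, pathwise,*

$$C(F*G)\le A\,C(H)+B\Big(1-\int_0^\infty e^{-\delta t}\,\mathrm dH(t)\Big).\tag{7}$$

*Then $\Phi\le AV+B$.*

**(Proof of Lemma A2)**

For a fixed schedule, $C$ is non-increasing in $X_0$. Hence $V(i,\cdot)$ is non-increasing by Lemma A1. Let $X^*$ be the optimally controlled delay-free storage started from $(i,1)$. The pair $(\alpha,X^*)$ is Markov. Discarding the costs before time $t$ gives

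$$V(i,1)\ge\mathbb E[e^{-\delta t}V(\alpha_t,X_t^*)]\ge\mathbb E[e^{-\delta t}V(\alpha_t,1)].$$

Thus $Y_t=e^{-\delta t}V(\alpha_t,1)$ is a bounded right-continuous supermartingale with $Y_\infty=0$.

Fix $z$ and let $H$ be optimal for $V(z)$. Take $F$ from the hypothesis and put $Q=F*G$, so that $Q\le H$. For $0<y<1$, the stopping times $\theta_y^Q=\inf\{t:Q(t)\ge y\}$ satisfy $\theta^Q_y\ge\theta_y^H$. Optional sampling gives

$$\mathbb E\int Y\,\mathrm dQ=\int_0^1\mathbb EY_{\theta^Q_y}\,\mathrm dy\le\int_0^1\mathbb EY_{\theta^H_y}\,\mathrm dy=\mathbb E\int Y\,\mathrm dH .$$

Integration by parts also gives $\int e^{-\delta t}\mathrm dQ\le\int e^{-\delta t}\mathrm dH\le\lambda/(\lambda+\delta)$.

Put $\Delta=\sup(\Phi-AV-B)^+<\infty$. Insert $\Phi\le AV+B+\Delta$ into (6) and use (7). We obtain

$$\Phi(z)\le AV(z)+B+\frac{\lambda}{\lambda+\delta}\Delta .$$

Since $z$ is arbitrary, $\Delta=0$. □

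**(Proof of Proposition 1)**

The case $M=\infty$ follows from the example in Proposition 3, whose proof does not use Proposition 1. Assume $M<\infty$.

*Step 1: a reference schedule.* Let $U$ have law $R\pi_*$, so that $\mathbb Ee^{\lambda U}=R/M$. Let $\xi\sim\mathrm{Exp}(\lambda)$, with $U,\xi,\omega$ independent. Denote by $H_0$, $F_0$ and $Q_0$ the distribution functions of $\xi$, $U+\xi$ and $U+\xi+\omega$.

We have $F_0'(t)=\lambda\mathbb E[e^{-\lambda(t-U)};U\le t]$ and $1-Q_0(t)=\mathbb E\min\{1,e^{-\lambda(t-U-\omega)}\}$. Hence, for $t\ge0$,

$$F_0\le H_0,\qquad F_0'\le\lambda(1-F_0),\qquad F_0'\le RH_0',\qquad1-Q_0\le R(1-H_0).\tag{8}$$

We claim that $(1+\gamma)\pi_*-\gamma\pi_**G\le\delta_0$ as measures. On $(t_*,\infty)$ the left side is non-positive. On $[0,t_*]$, by (2), it equals $\delta_0$ minus an atom at $t_*$ of mass

$$\{1+\gamma-\gamma\mathbb P(\omega=0)\}\,(\pi-\pi_*)(\{t_*\})\ge0 .$$

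This proves the claim. Convolution with $RH_0$ gives

$$(1+\gamma)F_0-\gamma Q_0\le RH_0 .\tag{9}$$

*Step 2: the bound for every river.* Let $H$ be a schedule with rate $a$, and put $\sigma_t=\lambda^{-1}\int_0^ta_s\,\mathrm ds$, with $\sigma_t=0$ for $t<0$. Then $H(t)=H_0(\sigma_t)$. Define $F(t)=F_0(\sigma_t)$ and $Q=F*G$. By (8), $F$ is a schedule and $F\le H$.

Since $\sigma_t-u\le\sigma_{t-u}\le\sigma_t$ for $u\ge0$,

$$Q_0(\sigma_t)\le Q(t)\le F_0(\sigma_t).\tag{10}$$

In particular $1-Q\le R(1-H)$, which bounds the depletion term of $C(Q)$. For $0\le b\le t$, (8)–(10) give

$$\begin{aligned}Q(t)+\gamma\{Q(t)-Q(b)\}&\le(1+\gamma)\{F_0(\sigma_t)-F_0(\sigma_b)\}+(1+\gamma)F_0(\sigma_b)-\gamma Q_0(\sigma_b)\\&\le R\,[H(t)+\gamma\{H(t)-H(b)\}].\end{aligned}$$

For each $y\in(0,1)$, the set $\{s\le t:1-X_s>y\}$ is empty or is an interval with endpoints $b$ and $t$. Integrating the last inequality over $y$ and multiplying by $d$, we get

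$$\int_0^t\{d+c(1-X_s)\}\,\mathrm dQ(s)\le R\int_0^t\{d+c(1-X_s)\}\,\mathrm dH(s).$$

Integration against $\delta e^{-\delta t}\mathrm dt$ bounds the intervention term. Thus $C(Q)\le RC(H)$, and Lemma A2 with $B=0$ gives $\Phi\le RV$.

*Step 3: nearly extremal rivers.* Fix $\varepsilon\in(0,1/4)$, $q\in(0,1)$ and $L>t_*$. Set

$$d=\frac{q\,M(L-t_*)\,e^{-\lambda(L-t_*)}}{\lambda R},\qquad c=\gamma d.\tag{11}$$

Let $b$ be a random time that equals $L$ with probability $q$ and is otherwise distributed as $t_*-U$. Take $n$ so large that $\lfloor nL\rfloor>\lfloor nt_*\rfloor$, and put $J=\lfloor nb\rfloor$. The river has three kinds of regimes.

- **Calm regimes** $j=0,\dots,\lfloor nL\rfloor$ have speed $0$ and exit rate $n$. On leaving $j$, the chain enters a flood with probability $\mathbb P(J=j\mid J\ge j)$ and otherwise moves to $j+1$. The last calm regime leads to the large flood. A flood entered from any other calm regime is the small flood.
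- **Each of the two floods** is a string of $n$ regimes with exit rate $n^2$ and speed $n\ell$. Here $\ell=1-2\varepsilon$ for the small flood and $\ell=1-\varepsilon/2$ for the large one.
- **A rest regime** of speed $0$ follows either flood. It leads back to regime $0$ at rate $1/n$.

This chain is finite and irreducible. Start at $z=(0,1-\varepsilon)$.

Realize the chain from $b$ and from independent data, namely all holding times and the evolution after the first return to $0$. The first flood starts at a time $b_n$ that is a sum of $J+1$ independent $\mathrm{Exp}(n)$ variables. Let $\zeta_n$ be its duration. Then $b_n\to b$ and $n\zeta_n\to1$ in probability.

Let $E_n$ be the event that the load $n\ell\zeta_n$ of this flood is within $\varepsilon/4$ of $\ell$. Then $\mathbb P(E_n)\to1$. On $E_n$, a full storage survives either flood. The initial storage $1-\varepsilon$ is reduced to a value in $(0,2\varepsilon)$ by the small flood and is emptied by the large flood.

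In Steps 4 and 5, $o(1)$ refers to letting first $n\to\infty$ and then $\delta\to0$, with $\varepsilon,q,L$ fixed.

*Step 4: the delayed cost.* Let $F$ be the optimal schedule of Lemma A1 and $Q=F*G$, so that $\Phi(z)\ge\mathbb EC(Q)$. Let $F^\flat$ be the same schedule evaluated on the river path obtained by replacing $b$ with $L$ and keeping all other data. Put $Q^\flat=F^\flat*G$.

Then $F^\flat$ is independent of $b$. The two river paths coincide before $b_n$, so $(F,Q)=(F^\flat,Q^\flat)$ on $[0,b_n]$. On $\{b=L\}$ this equality holds at all times.

On $\{b\le t_*\}\cap E_n$, count only orders placed by time $b_n$. Each costs at least $d$, and at least $d+c(1-2\varepsilon)$ if executed after the flood. Therefore

$$C(Q)\ge(1-2\varepsilon)d\,\{(1+\gamma)F(b_n)-\gamma Q(b_n+\zeta_n)\}-(c+d)\int(1-e^{-\delta(b_n+u)})\,G(\mathrm du).$$

The last term has expectation $o(1)$. All the distribution functions are bounded and $\lambda$-Lipschitz. We may thus replace the braces by $(1+\gamma)F^\flat(b)-\gamma Q^\flat(b)$, with expected error $o(1)$.

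By (2), and because the integrand below vanishes for $u\ge t_*$,

$$\int\{(1+\gamma)F^\flat-\gamma Q^\flat\}(t_*-u)\,\pi_*(\mathrm du)=F^\flat(t_*).$$

Independence of $b$ and $F^\flat$ now gives

$$\mathbb E[C(Q);b\le t_*]\ge(1-q)(1-2\varepsilon)\,dR\ \mathbb EF^\flat(t_*)-o(1).\tag{12}$$

On $\{b=L\}\cap E_n$, the uncontrolled storage is empty after time $b_n+\zeta_n$. The bound on the rate of a schedule gives $1-F^\flat(t)\ge\{1-F^\flat(t_*)\}e^{-\lambda(t-t_*)^+}$ for all real $t$. Hence

$$1-Q^\flat(t)\ge\{1-F^\flat(t_*)\}\,M(L-t_*)\,e^{-\lambda(t-t_*)}\qquad(t\ge L).$$

Multiply by $e^{-\delta t}$, integrate over $t\ge\max\{L,b_n+\zeta_n\}$, and use (11). This yields

$$\mathbb E[C(Q);b=L]\ge dR\,\{1-\mathbb EF^\flat(t_*)\}-o(1).\tag{13}$$

Adding (12) and (13), we obtain

$$\Phi(z)/d\ge(1-q)(1-2\varepsilon)R-o(1).\tag{14}$$

*Step 5: the delay-free cost.* Consider the policy that orders at the first observation if the observed storage is $1-\varepsilon$ or $0$, and places no other order. Its cost is at most $1/\delta+c+d$ on every path. For fixed $\delta$, the following contributions therefore vanish as $n\to\infty$: the complement of $E_n$, a first observation during the flood, and all costs after the first return to regime $0$.

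Three cases remain. A first observation before the flood costs at most $d+c\varepsilon$ and prevents depletion. One after the small flood costs nothing. One after the large flood costs at most $c+d$ plus the time elapsed since $b_n$.

By (3) and (4), $\mathbb EH_0(t_*-U)=1-Re^{-\lambda t_*}/M$. Also $\mathbb E(\xi-L)^+=e^{-\lambda L}/\lambda$. With (11), these give

$$\frac{V(z)}d\le(1+\gamma\varepsilon)\Big(1-\frac{Re^{-\lambda t_*}}M\Big)+q(1+\gamma)+\frac{Re^{-\lambda t_*}}{M(L-t_*)}+o(1).\tag{15}$$

Finally let $\varepsilon,q\to0$ and $L\to\infty$. The bound (14) tends to $R$ and the bound (15) tends to $1$. No constant below $R$ is valid. □

**(Proof of Proposition 2)**

By (3) and (4), $R\ge M$, with equality exactly when $\pi_*$ is concentrated at $0$. This happens if and only if $\pi(\{0\})\ge1/M$. By (2), $\pi(\{0\})=1/\{1+\gamma\mathbb P(\omega>0)\}$, which proves the first assertion.

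Fix $\theta>0$ and put $t_\theta=\theta\lambda^{-1}\ln\gamma$. We have

$$\pi([0,t_\theta])=p\sum_{n\ge0}(1-p)^n\,\mathbb P(\omega_1+\dots+\omega_n\le t_\theta).$$

The elementary renewal theorem bounds the sum by $(1+o(1))t_\theta/m$ as $\gamma\to\infty$. For each $\eta>0$, the terms with $n\le(1-\eta)t_\theta/m$ tend to $1$ uniformly, by the law of large numbers and $pt_\theta\to0$. Hence

$$\pi([0,t_\theta])\sim\frac{\theta\ln\gamma}{\lambda m\gamma}.\tag{16}$$

If $\theta<1$, then $\int_{[0,t_\theta]}e^{\lambda u}\pi(\mathrm du)\le\gamma^\theta\pi([0,t_\theta])\to0$. If $\theta>1$, the same integral is at least $\gamma\,\pi((t_1,t_\theta])\to\infty$. By (3), $t_*\sim\lambda^{-1}\ln\gamma$. Applying (16) with $\theta$ on either side of $1$ gives $1/R\sim\ln\gamma/(\lambda m\gamma)$. □

**(Proof of Proposition 3)**

*Step 1: the bound.* Given a schedule $H$, take $F=H$ and $Q=H*G$. Since $1-H(t-u)\le e^{\lambda u}(1-H(t))$, we have $1-Q\le M(1-H)$. This bounds the depletion term. The fixed cost does not increase, because $Q\le H$.

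For $b\ge0$, integration by parts gives

$$\begin{aligned}\int_b^\infty e^{-\delta t}\mathrm dQ&\le\int_b^\infty e^{-\delta t}\mathrm dH+e^{-\delta b}\{H(b)-Q(b)\}\\&\le\int_b^\infty e^{-\delta t}\mathrm dH+(M-1)e^{-\delta b}\{1-H(b)\}\\&=M\int_b^\infty e^{-\delta t}\mathrm dH+(M-1)\,\delta\int_b^\infty e^{-\delta t}(1-H)\,\mathrm dt\\&\le M\int_b^\infty e^{-\delta t}\mathrm dH+(M-1)\Big(1-\int_0^\infty e^{-\delta t}\mathrm dH\Big).\end{aligned}$$

Apply this to the half-lines $\{t:1-X_t>y\}$ and integrate over $y\in(0,1)$. We obtain (7) with $A=M$ and $B=(M-1)c$. Lemma A2 proves the bound.

*Step 2: a two-regime river.* Fix $L,\beta>0$ and costs with $c/d=\gamma$. The calm regime has speed $\rho^2$ and exit rate $\rho$. The flood regime has speed $1/L$ and exit rate $\beta$. We will let $\rho\to0$.

Consider the optimal delayed control. Suppose that a flood starts at time $s$ with no order pending. The next execution occurs no earlier than $s+\xi+\omega$, where $\xi$ is the residual waiting time and $\omega$ is the next delay. For $t\ge L$ we have $\mathbb P(\xi+\omega>t)\ge M(L)e^{-\lambda t}$.

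Independently, with probability at least $e^{-\beta L-\rho(t-L)}$, this flood lasts at least $L$ and the next one starts after $s+t$. When both events occur, the storage is empty at $s+t$. The conditional expected depletion cost before the next flood is therefore at least $e^{-\delta s}\kappa_\delta$, where

$$\kappa_\delta=\frac{M(L)\,e^{-(\beta+\lambda+\delta)L}}{\lambda+\delta+\rho}.$$

The expected discounted number of orders is at most $\Phi/(d\,\mathbb Ee^{-\delta\omega})$. The expected discounted time with an order pending is at most $m$ times this number. Floods start at rate $\rho$ in the calm regime, so summing over them gives

$$\Phi\ge\rho\kappa_\delta\Big[\int_0^\infty e^{-\delta s}\,\mathbb P(\alpha_s\text{ is calm})\,\mathrm ds-\frac{m\Phi}{d\,\mathbb Ee^{-\delta\omega}}\Big].$$

Multiplying by $\delta$ and letting $\delta\to0$, we get

$$u_G\ge\frac{\rho\kappa_0}{1+\rho\kappa_0m/d}\cdot\frac\beta{\beta+\rho}=\frac\rho\lambda M(L)e^{-(\lambda+\beta)L}+o(\rho).\tag{17}$$

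Without delay, use the policy that orders whenever the observed storage is at most $1-\sqrt\rho$. Each order after the first is of one of three types. It is placed during a flood, or it is the first order after a flood ends, or it follows the previous order by a calm period of length at least $\rho^{-3/2}$. The long-run order rate is thus at most $\rho(1+\lambda/\beta)+\rho^{3/2}$.

Depletion requires either a time $\rho^{-3/2}$ without observations, or a total flood time of at least $L'=L(1-2\sqrt\rho)$ since the last observation. The first event has stationary probability $o(\rho)$. For the second, run the reversible chain backward in time and kill it at rate $\lambda$. It starts in a flood with probability at most $\rho/\beta$, and it survives a calm period with probability $\rho/(\lambda+\rho)$. The stationary probability of the second event is therefore at most

$$\rho\Big(\frac1\beta+\frac1\lambda\Big)\exp\Big\{-L'\Big(\lambda+\frac{\beta\lambda}{\lambda+\rho}\Big)\Big\}.$$

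For non-negative costs, the upper limit of the discounted averages is at most that of the time averages. Hence

$$u_0\le\rho\Big(1+\frac\lambda\beta\Big)\Big\{\frac{e^{-(\lambda+\beta)L}}\lambda+c+d\Big\}+o(\rho).\tag{18}$$

As $\rho\to0$, the ratio of the bounds (17) and (18) tends to

$$\frac{M(L)}{(1+\lambda/\beta)\{1+\lambda(c+d)e^{(\lambda+\beta)L}\}}.$$

This exceeds any prescribed $A<M$ if $L$ and $\beta$ are large and $d$ is then chosen small. □

**Appendix B: On the single-regime model**

**(Proof of Proposition 4)**

*Step 1: the long-run limit.* Let the speed be $1/L$. Schedules are now deterministic, and (6) gives $\delta\Phi(1)=1+\min_F K_\delta(F)/D_\delta(F)$, where

$$K_\delta=\int_0^\infty e^{-\delta t}(d+c\min\{t/L,1\})\,\mathrm dQ-\int_0^Le^{-\delta t}(1-Q)\,\mathrm dt,\qquad D_\delta=\int_0^\infty e^{-\delta t}(1-Q)\,\mathrm dt .$$

We claim that

$$u_G=\min\Big\{1,\ \inf_T\frac{\mathbb Eh(T+\omega)}{\mathbb ET+m}\Big\},\qquad h(s)=d+c\min\{s/L,1\}+(s-L)^+ .\tag{19}$$

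Here $T$ ranges over variables independent of $\omega$ with finite mean and hazard rate at most $\lambda$. If $F$ is the distribution function of $T$, the quotient in (19) equals $1+K_0(F)/D_0(F)$. Fixing such an $F$, or taking $F=0$, proves "$\le$".

For the converse, suppose that $\delta_k\to0$ and that $\delta_k\Phi(1)$ has a limit below $1$. Let $F_k$ be optimal. Since $K_\delta\ge-L$, the numbers $D_{\delta_k}(F_k)$ are bounded. By the Arzelà–Ascoli theorem, a subsequence of $F_k$ converges locally uniformly to a schedule $F$. Fatou's lemma gives $D_0(F)\le\liminf D_{\delta_k}(F_k)<\infty$. Hence $F$ is a proper distribution function with finite mean, and $K_{\delta_k}(F_k)\to K_0(F)\le0$. The limit is therefore at least $1+K_0(F)/D_0(F)$. This proves (19), and the same proof applies to $u_0$ with $\omega=0$.

*Step 2: reduction to one parameter.* If $c\ge L$, then $h(s)\ge s$ and $u_G=u_0=1$. Assume $c<L$. Then $h(s)=d+cs/L+(1-c/L)(s-L)^+$ is convex.

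Given $T$, put $t=\mathbb ET-1/\lambda\ge0$. The ratio $\mathbb P(T>s)/\mathbb P(t+\xi>s)$ is at most $1$ for $s\le t$ and is non-decreasing afterwards. The means are equal, so this single crossing shows that $t+\xi$ is smaller than $T$ in the convex order. Consequently,

$$u_G=\min\Big\{1,\ \frac cL+\inf_{t\ge0}\frac{d+(1-c/L)\,\mathbb E\varphi(t+\omega-L)}{t+1/\lambda+m}\Big\}.\tag{20}$$

Here $\varphi(y)=\mathbb E(y+\xi)^+$, which equals $e^{\lambda y}/\lambda$ for $y\le0$ and $y+1/\lambda$ for $y\ge0$. The formula for $u_0$ is (20) with $\omega=m=0$.

*Step 3: the bound.* For $0\le s\le m$ and all real $y$,

$$\mathbb E\varphi(y+\omega-s)\le Me^{-\lambda s}\varphi(y).$$

For $y\le0$, this follows from $\varphi(v)\le e^{\lambda v}/\lambda$. For $y>0$, use in addition $\varphi(y+v)\le y+\varphi(v)$ and Jensen's inequality $Me^{-\lambda s}\ge1$.

Given a parameter $t$ for the delay-free problem, put $s=\min\{t,m\}$ and use the parameter $t-s$ in (20). The fraction there is then at most the delay-free fraction multiplied by

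$$Me^{-\lambda s}\,\frac{1+\lambda t}{1+\lambda(t-s+m)}\le\frac M{1+\lambda m}.$$

The last inequality follows from $e^{\lambda s}\ge1+\lambda s$, both when $s=t$ and when $s=m$. Since $M/(1+\lambda m)\ge1$, we conclude that $u_G\le Mu_0/(1+\lambda m)$ when $M<\infty$.

*Step 4: sharpness.* Convexity and $\varphi\ge\varphi'/\lambda$ give $\varphi(t+y)\ge(t+1/\lambda)\varphi'(y)$. Moreover, $\mathbb E\varphi'(\omega-L)=e^{-\lambda L}M(L)\le1$. Let $d\to0$ with $c=\gamma d$. Then (20) yields

$$\liminf u_G\ge\frac{e^{-\lambda L}M(L)}{1+\lambda m},\qquad\limsup u_0\le e^{-\lambda L},$$

where the second bound uses $t=0$. Letting $L\to\infty$ completes the proof, including the case $M=\infty$. □
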